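# Provable Benefit of AdamW: Learned Embeddings Under Heavy-Tailed Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed token frequencies are a leading explanation for the advantage of Adam over stochastic gradient descent (SGD) in language modeling. The known separations concern convex models with fixed features, and they usually replace Adam by sign descent. We prove a separation for AdamW in a non-convex language model whose input and output embeddings are both learned from random initialization. Suppose that the $d$ tokens have Zipfian frequencies and that each carries a bounded amount of information about its neighbor. We show that large-batch AdamW, with a warm-up and an inverse-polynomially small perturbation, comes within $\epsilon$ of the best loss of norm-bounded embeddings of any dimension in $\lceil(\log d)^5\rceil$ steps. The trained width is independent of $d$, and the data need not follow the model. In contrast, SGD with momentum can need $d^{1-O(\epsilon)}$ steps, and normalized SGD and Muon $d^{1/2-O(\epsilon)}$ steps, unless their weights or learning rates grow by a polynomial factor. The second moments of AdamW record the token frequencies, and in the resulting geometry every substantially suboptimal saddle point can be escaped in polylogarithmic time.

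## 1 Introduction

Language models are usually trained with Adam (Kingma and Ba, 2015) or AdamW (Loshchilov and Hutter, 2019), which are much faster than SGD at large batch sizes. Kunstner et al. (2024) traced much of this gap to Zipf's law. Rare tokens together account for a large share of the loss, yet each of them receives a small gradient.

This explanation has been analyzed in several simplified models. Yadav et al. (2025) prove that sign descent fits a Zipfian softmax unigram model in polylogarithmically many steps, while gradient descent (GD) needs polynomially many. Kunstner and Bach (2025) and Benhaim et al. (2026) derive scaling laws for linear bigram models. All these models have one parameter per logit, so the loss is convex and no representation is learned. Yadav et al. leave open both Adam and learned embeddings. Benhaim et al. ask what happens with depth, and with a width much smaller than the vocabulary. We therefore ask:

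> *Can Adam provably learn the embeddings of a language model in a number of steps that barely depends on the vocabulary size?*

We answer this question for the two-layer softmax model that underlies word2vec (Mikolov et al., 2013). During warm-up, the gradient of each embedding is proportional to the frequency of its token, and AdamW stores this scale in its second moments. Afterwards, all tokens learn at comparable speeds, and weight decay acts as a frequency-weighted penalty. In this geometry, every nearly stationary point with a large excess loss has negative curvature of order one.

The main obstacle is to exploit this curvature. Standard saddle-escape arguments need a Lipschitz Hessian. In the frequency-weighted norm, a rare embedding can move by order one at a cost of about $d^{-1/2}$, so the Lipschitz constant is polynomial in $d$. We instead use the convexity of the loss in each single embedding. It prevents a few rare tokens from amplifying a perturbation faster than the unstable direction does.

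Our contributions are as follows.

1. In Section 4.1, we give a Zipfian source on which SGD with momentum, normalized SGD and Muon need polynomially many steps at any batch size, unless their weights or learning rates grow polynomially (Theorem 4.1). This holds although the model is given the unigram frequencies.
2. In Section 4.2, we prove the main result: a global guarantee for the last iterate of stochastic AdamW after $\lceil(\log d)^5\rceil$ steps (Theorem 4.2). If bounded embeddings generate the data, AdamW reaches the global minimum up to $\epsilon$ (Corollary 4.3).
3. In Section 4.3, we develop the tools behind this guarantee. Bounds on the iterates and on the preconditioner are proved along the trajectory rather than assumed.

## 2 Related Work

**Adam, SGD, and imbalanced data.** Benhaim et al. (2026) obtain exact asymptotics for GD on a linear bigram model with cross-entropy loss. Their treatment of sign descent assumes a random model for its oscillations. B. Li et al. (2026) and Kim et al. (2026) study Muon (Jordan et al., 2024) on associative memories with fixed embeddings. Zhang et al. (2026) show empirically that imbalance is not the only source of the Adam–SGD gap.

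**Adaptive methods for embeddings.** The closest non-convex result is due to Y. Li et al. (2022). They prove token-dependent bounds on gradient norms for SGD with frequency-aware learning rates, and they observe that Adam's second moments correlate with token frequency. Staib et al. (2019) treat RMSProp as preconditioned SGD after a burn-in and prove second-order convergence, with constants that depend on the conditioning of the preconditioner. We adopt their viewpoint. The use of warm-up to estimate second moments also appears in Liu et al. (2020), and the scaling $\beta_2\approx1-1/T$ in Défossez et al. (2022). To our knowledge, no earlier result gives a global guarantee for learned softmax embeddings under Zipf's law in polylogarithmically many steps.

**Saddle points and matrix factorization.** We use the reflection coupling and the "improve or localize" principle of Jin et al. (2017, 2021), together with a standard invariant-cone argument. Our landscape lemma follows Burer and Monteiro (2005) and the random-direction argument of Mei et al. (2017). Our benchmark is the weighted trace-norm ball of Salakhutdinov and Srebro (2010). We handle momentum through an auxiliary sequence, as in Ghadimi et al. (2015).

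## 3 Beyond the Minimal Model: From Unigrams to Learned Embeddings

### 3.1 The Softmax Embedding Model

Let $P$ be the law of a context token $X\in[d]$ and the next token $Y\in[d]$, with marginals $\pi$ and $p$. For $Z\in\mathbb R^{d\times d}$, define

$$
q_Z(k\mid j)=\frac{p_ke^{Z_{jk}}}{\sum_lp_le^{Z_{jl}}},\qquad
\mathcal L(Z)=\sum_j\pi_j\,\mathrm{KL}\big(P(\cdot\mid X=j)\,\|\,q_Z(\cdot\mid j)\big).
$$

The parameters are $\theta=(U,V)$, where $U,V\in\mathbb R^{d\times m}$ have rows $u_j$ and $v_k$. The objective is the excess cross-entropy

$$
\boxed{f(\theta)=\mathcal L(UV^\top).}
$$

The output bias is fixed at $\log p$, the initialization proposed by Meister et al. (2023). This removes the unigram bottleneck of Yadav et al. for every optimizer, so any remaining gap comes from the embeddings.

We compete with embeddings of arbitrary dimension:

$$
f_R^\star=\inf\Big\{\mathcal L(U^\star V^{\star\top}):\ \sum_j\pi_j\|u_j^\star\|^2\le R,\ \ \sum_kp_k\|v_k^\star\|^2\le R\Big\}.
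$$

Let $\mu_{\min}$ be the smallest entry of $\pi$ and $p$.

**Definition 3.1 (Regular source).** The distribution $P$ is *$K$-regular* if

1. $\mathrm{KL}(P(\cdot\mid X=j)\|p)\le K$ and $\mathrm{KL}(P(\cdot\mid Y=k)\|\pi)\le K$ for all $j,k$;
2. $\|\pi\|_2,\|p\|_2\le K/\log d$ and $\mu_{\min}\ge d^{-K}$.

The first condition says that each token carries at most $K$ nats about its neighbor. It imposes no rank condition and allows zero probabilities. The second holds with $K=2$ for the Zipfian distribution $p_k=1/(kH_d)$, where $H_d=\sum_{k\le d}1/k$.

### 3.2 The Optimizer

**Algorithm 1 (AdamW with a small perturbation).** Draw the entries of $\theta_0$ independently and uniformly from $\{\pm1\}$, and set $a_0=b_0=0$. At step $t$, let $g_t$ be the average gradient of $-\log q_{UV^\top}(Y\mid X)$ at $\theta_{t-1}$ over $B$ fresh samples. Update entrywise:

$$
a_t=\beta_1a_{t-1}+(1-\beta_1)g_t,\qquad b_t=\beta_2b_{t-1}+(1-\beta_2)g_t^2,
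$$

$$
\theta_t=(1-\eta_t\lambda)\theta_{t-1}-\eta_tQ_t+\sigma\xi_t,\qquad
Q_t=\frac{a_t/(1-\beta_1^t)}{\sqrt{b_t/(1-\beta_2^t)}+\epsilon_A}.
$$

The entries of $\xi_t$ are independent standard Gaussians. For $\sigma=0$, this is the usual AdamW update.

## 4 Softmax Embedding Analysis

**Notation.** Write $\ell=\log d$. The index $j$ denotes an input row, $k$ an output row, and $i$ either kind. Set $\mu_j=\pi_j$ and $\mu_k=p_k$, so that $\sum_i\mu_i=2$. For an array $x$ with rows $x_i\in\mathbb R^m$, let

$$
\|x\|_\infty=\max_i\|x_i\|_2,\qquad \|x\|_\mu^2=\sum_i\mu_i\|x_i\|_2^2 .
$$

Products and quotients of arrays are entrywise. Asymptotic notation refers to $d\to\infty$ with $K,R,\epsilon,\alpha,\beta_1,m$ fixed. It is uniform in $P$ and in time. For arrays, it refers to $\|\cdot\|_\infty$ unless we say otherwise.

### 4.1 Failure of SGD: Rare Embeddings Do Not Move

Let $p$ be Zipfian. Set $s_j=(-1)^j$ for $j\ge2$ and $s_1=-\sum_{j=2}^d(-1)^j/j$, so that $|s_j|\le1$ and $\sum_jp_js_j=0$. The *parity source* is

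$$
P_{jk}=p_jp_k\,(1+s_js_k/2).
$$

It is $2$-regular and has $f_2^\star=0$ (Appendix B).

We consider three replacements for $Q_t$ in Algorithm 1. *SGD with momentum* uses $a_t$. *Normalized SGD* uses $a_t/\|a_t\|_F$. *Muon* replaces all nonzero singular values of each of the two blocks of $a_t$ by one. We allow any batch size, any $\sigma\in[0,1/d]$, any $\lambda\ge0$, and any nonnegative learning rates with $\eta_1>0$ and $\eta_t\lambda\le1$.

**Theorem 4.1 (Lower bound).** *Fix $m\ge1$, $\beta_1\in[0,1)$ and $\epsilon\in(0,1/300)$, and train on the parity source. Let $M_T=\max_{t\le T}\|\theta_t\|_\infty$ and $\Gamma_T=\max_{t\le T}\eta_t/\eta_1$. With probability $1-o(1)$, every $T$ with $f(\theta_T)\le\epsilon$ satisfies*

$$
T\ge\frac{d^{1-300\epsilon}}{\Gamma_TM_T^3}\quad\text{for SGD with momentum},\qquad
T\ge\frac{d^{1/2-150\epsilon}}{\Gamma_TM_T^2}\quad\text{for normalized SGD and Muon}.
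$$

Constant and decreasing schedules have $\Gamma_T=1$, and linear warm-up has $\Gamma_T\le T$. The proof, in Appendix B, shows that $d^{1-O(\epsilon)}$ input embeddings must move. Each step of these methods has too little total movement to share among them.

### 4.2 Success of AdamW

**Theorem 4.2 (Global convergence of AdamW).** *Fix $K,R\ge1$, $\epsilon\in(0,1)$, $\alpha\in(0,1/2]$ and $\beta_1\in[0,1)$. There is $m_0=m_0(K,R,\epsilon,\alpha)$ such that the following holds for every fixed width $m\ge m_0$, all sufficiently large $d$, and every $K$-regular $P$.*

*Run Algorithm 1 for $T=\lceil\ell^5\rceil$ steps. During the first $T_0=\lceil\alpha T\rceil$ steps, use any nonnegative learning rates with sum at most $1/\ell$. Afterwards, use $\eta_t=\eta:=\ell^{-2}$. Let*

$$
\lambda=\frac{\epsilon}{48R},\quad 1-\frac1T\le\beta_2<1,\quad 0<\epsilon_A\le\mu_{\min},\quad B\ge\frac{\ell^6}{\mu_{\min}},\quad d^{-K}\le\sigma\le d^{-1}.
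$$

*Then, with probability at least $1-1/d$,*

$$
f(\theta_T)\le f_R^\star+\epsilon\qquad\text{and}\qquad\max_{t\le T}\|\theta_t\|_\infty=O(1).
$$

The proof is in Appendix E. For Zipfian marginals, $O(d\,\ell^{12})$ samples suffice in total, which is nearly linear in the number of parameters.

With a constant warm-up rate $1/(\ell T_0)$, AdamW solves the parity source with $T\,\Gamma_TM_T^3=O(\ell^9)$. By Theorem 4.1, the same product is polynomial in $d$ for the other three methods.

The benchmark vanishes for log-linear sources with bounded vectors, of the kind used to model word embeddings (Arora et al., 2016).

**Corollary 4.3 (Well-specified sources).** *Suppose $P$ has Zipfian marginals and $P(k\mid j)\propto\exp(c_k+\langle u_j^\star,v_k^\star\rangle)$, where the vectors have any dimension and squared norms at most $R$. Then Theorem 4.2, applied with $(4R,3R)$ in place of $(K,R)$, gives $f(\theta_T)\le\epsilon$.*

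### 4.3 Second Moments as a Frequency-Weighted Geometry

Let $G_i=\nabla_if/\mu_i$, and let $G'$ be the derivative of $G$. Let $\bar g_t$ and $\bar a_t$ be $g_t$ and $a_t$ with row $i$ divided by $\mu_i$. Then $Q_t=\bar a_t/w_t$, where

$$
w_{t,i}=\frac{1-\beta_1^t}{\mu_i}\Big(\sqrt{b_{t,i}/(1-\beta_2^t)}+\epsilon_A\Big).
$$

For $t\ge T_0$, set $\kappa=\beta_1/(1-\beta_1)$ and define

$$
z_t=\theta_t-\eta\kappa\,\bar a_t/w_t,\qquad
\langle x,y\rangle_t=\sum_i\mu_i\langle x_i,w_{t,i}\,y_i\rangle,
$$

$$
F_t=f(z_t)+\tfrac\lambda2\|z_t\|_t^2,\qquad
h_t=G(z_t)/w_t+\lambda z_t,\qquad
\mathcal H_t\delta=(G'(z_t)\delta)/w_t+\lambda\delta.
$$

Thus $h_t$ and $\mathcal H_t$ are the gradient and Hessian of $f+\frac\lambda2\|\cdot\|_t^2$ at $z_t$, taken in $\langle\cdot,\cdot\rangle_t$. In particular, $\mathcal H_t$ is self-adjoint in this inner product.

The next three lemmas assume the setting of Theorem 4.2. They refer to *typical* runs, in which the initialization, mini-batches and perturbations obey concentration bounds specified in Appendix C. Put $T_1=T_0+2\lceil\ell^3\rceil$.

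**Lemma 4.4 (Iterate control).** *There are positive constants $c_0,M_0$ depending only on $K,R,\epsilon,\alpha$, and $M$ depending also on $m$, such that the following hold for as long as the run is typical.*

*(a) $\|\theta_t\|_\infty\le M$. For $t\ge T_0$, we also have $\|z_t\|_\infty\le M$ and*

$$
c_0\le w_t=O(1),\quad w_{t+1}-w_t=O(1/T),\quad \theta_t-z_t=O(\eta),\quad z_{t+1}=z_t-\eta h_t+O(\eta\ell^{-2}).
$$

*(b) For $t\ge T_1$, $\|z_t\|_\infty\le M_0$ and $\|w_{t,i}\|_1\le3m$ for every row $i$.*

*(c) For $t\ge T_0$, $F_{t+1}\le F_t-\frac\eta2\|h_t\|_t^2+O(1/T)$.*

Since $M_0$ does not depend on $m$, a wide enough model has a lightly used coordinate in which a new feature can grow. This produces negative curvature.

**Lemma 4.5 (Negative curvature).** *Suppose the run is typical up to time $s\ge T_1$. If $F_s>f_R^\star+\epsilon/2$ and $\langle h_s,z_s\rangle_s\le\epsilon/2$, then $\mathcal H_s$ has an eigenvalue at most $-\gamma$, where $\gamma=\epsilon/(24R)$.*

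Let $n=\lceil4(K+2)\ell^3/\gamma\rceil$. For $\rho>0$, call the window $[s,s+n]$ *trapped* if $\|z_t-z_s\|_\mu\le\rho$ throughout it.

**Lemma 4.6 (Escape).** *There is a constant $\rho>0$ with the following property. Let $T_1\le s\le T-n$, and condition on a typical history up to $s$ with $F_s>f_R^\star+\epsilon/2$. Then $[s,s+n]$ is trapped with probability at most $2/3$.*

The proofs are in Appendices C and D. By Lemma 4.4(c), only $O(\ell)$ disjoint windows can fail to be trapped. Lemma 4.6 therefore prevents $F_t$ from staying above the benchmark for much longer than $\ell$ windows.

## 5 Challenges in Extending the Analysis to Transformers

Our escape argument uses convexity in each single embedding, which attention and nonlinear hidden layers destroy. It also uses the information bound in Definition 3.1. That bound excludes rare tokens that determine their successors, and it fails in general for the permuted Zipfian conditionals of Benhaim et al. (2026).

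The theorem describes a specific training regime: large batches, a long second-moment memory, and a warm-up during which the weights barely move. We do not know whether mini-batch noise can replace the perturbation. The result is also asymptotic. Our $m_0$ is doubly exponential in $KR/(\epsilon\sqrt\alpha)$, and the required $d$ is far larger, so the theorem gives no numerical guarantee at practical vocabulary sizes.

## 6 Conclusion and Future Direction

The advantage of coordinate-wise adaptivity under Zipf's law survives the passage from a convex table of logits to learned embeddings of constant width. It holds for AdamW with momentum and stochastic gradients, and it extends to near-global optimality. The next questions are whether the dependence on $K$, $R$ and $1/\epsilon$ can be made polynomial, and whether similar guarantees hold for longer contexts.

## Appendix A. Softmax-Embedding Constants

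Throughout, $P$ is $K$-regular. Define

$$
D_{jk}=\frac{P_{jk}}{\pi_jp_k},\qquad N_j=\sum_lp_le^{\langle u_j,v_l\rangle},\qquad r_{jk}=\frac{e^{\langle u_j,v_k\rangle}}{N_j}.
$$

Then $\sum_kp_kD_{jk}=\sum_j\pi_jD_{jk}=1$, and

$$
G_j=\sum_kp_k(r_{jk}-D_{jk})v_k,\qquad G_k=\sum_j\pi_j(r_{jk}-D_{jk})u_j. \tag{1}
$$

On the convex set $\mathcal B_M=\{\|\theta\|_\infty\le M\}$, we have $N_j\ge e^{-M^2}$ and $r_{jk}\le e^{2M^2}$. Hence $\|G\|_\infty\le\bar G(M):=M(1+e^{2M^2})$, whatever the width.

The information bound says that $\sum_kp_kD_{jk}\log D_{jk}\le K$, and likewise for columns. Since $x\log x\ge-1$, for every $\Theta>1$,

$$
\sum_kp_kD_{jk}\mathbf 1[D_{jk}>\Theta]\le\frac{K+1}{\log\Theta},\qquad
\sum_j\pi_jD_{jk}\mathbf 1[D_{jk}>\Theta]\le\frac{K+1}{\log\Theta}. \tag{2}
$$

**Lemma A.1 (Hessian structure).** *Fix $M,\omega>0$. There is a constant $L$ such that, on $\mathcal B_M$, we can write $G'=A+C+S$, where*

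- *$(A\delta)_i=A_i\delta_i$ with $0\preceq A_i\preceq LI$;*
- *$(C\delta)_i=\sum_{i'}\mu_{i'}C_{ii'}\delta_{i'}$ with $\|C_{ii'}\|_{\rm op}\le L$;*
- *$S$ has operator norm at most $\omega$ in both $\|\cdot\|_\infty$ and $\|\cdot\|_\mu$.*

*In particular, $G$ is $O(1)$-Lipschitz on $\mathcal B_M$ in both norms. Moreover, for $\theta,\theta'\in\mathcal B_M$,*

$$
\|(G'(\theta)-G'(\theta'))\delta\|_\mu\le L\|\theta-\theta'\|_\mu\|\delta\|_\infty. \tag{3}
$$

*Proof.* Put $\zeta_{jk}=\langle\delta_j,v_k\rangle+\langle u_j,\delta_k\rangle$ and $\dot r_{jk}=r_{jk}(\zeta_{jk}-\sum_lp_lr_{jl}\zeta_{jl})$. Differentiating (1) gives

$$
(G'\delta)_j=\sum_kp_k\big[\dot r_{jk}v_k+(r_{jk}-D_{jk})\delta_k\big],\qquad
(G'\delta)_k=\sum_j\pi_j\big[\dot r_{jk}u_j+(r_{jk}-D_{jk})\delta_j\big].
$$

Let $A_j$ be the covariance of $v_k$ under the weights $p_kr_{jk}$, and let $A_k=\sum_j\pi_jr_{jk}u_ju_j^\top$. Let $S$ collect the terms in $D_{jk}$ with $D_{jk}>\Theta:=e^{(K+1)/\omega}$. Every remaining term is a $\mu$-weighted sum of rows of $\delta$ with bounded coefficients. These terms form $C$.

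The bound on $S$ in $\|\cdot\|_\infty$ is (2). By Cauchy–Schwarz,

$$
\|(S\delta)_j\|^2\le\omega\sum_kp_kD_{jk}\mathbf 1[D_{jk}>\Theta]\,\|\delta_k\|^2 .
$$

Sum against $\pi_j$ and use (2) again. Together with the same calculation for output rows, this gives the bound in $\|\cdot\|_\mu$.

For (3), let $e_i=\|\theta_i-\theta_i'\|$ and $\bar e=\sum_i\mu_ie_i\le\sqrt2\|\theta-\theta'\|_\mu$. Between $\theta$ and $\theta'$, the normalizer $N_j$ changes by $O(e_j+\bar e)$. So $r_{jk}$ changes by $O(e_j+e_k+\bar e)$, and $\dot r_{jk}$ by $O(e_j+e_k+\bar e)\|\delta\|_\infty$. The terms in $D$ do not change. Row $i$ of the difference is therefore $O(e_i+\bar e)\|\delta\|_\infty$, which proves (3). ∎

**Lemma A.2 (Mini-batch error).** *Fix $M$ and let $B\ge\ell^6/\mu_{\min}$. Let $\widehat G$ be the mini-batch gradient with row $i$ divided by $\mu_i$. For fixed $\theta,\theta'\in\mathcal B_M$ and large $d$, with probability at least $1-d^{-3}$,*

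$$
\|(\widehat G-G)(\theta)\|_\infty\le\ell^{-2},\qquad
\|(\widehat G-G)(\theta)-(\widehat G-G)(\theta')\|_\infty\le\ell^{-2}\|\theta-\theta'\|_\infty .
$$

*Proof.* The rows of a single-sample gradient are

$$
\mathbf 1[X=j]\Big(\sum_kp_kr_{jk}v_k-v_Y\Big)\qquad\text{and}\qquad\big(p_kr_{Xk}-\mathbf 1[Y=k]\big)u_X .
$$

Let $\iota_j=\mathbf 1[X=j]$ and $\iota_k=p_k+\mathbf 1[Y=k]$. On $\mathcal B_M$, row $i$ is $O(\iota_i)$ and is $O(\iota_i)$-Lipschitz in $\|\cdot\|_\infty$. Also $\iota_i\le2$ and $\mathbb E\iota_i^2\le4\mu_i$. By Bernstein's inequality, a coordinate of the batch average deviates from its mean by more than $\mu_i\ell^{-2}/\sqrt m$ with probability at most $2e^{-\Omega(B\mu_i\ell^{-4})}\le2e^{-\Omega(\ell^2)}$. The same holds for the difference of the two gradients divided by $\|\theta-\theta'\|_\infty$. Take a union bound over coordinates. ∎

**Lemma A.3 (Initial gradient).** *For large $d$, with probability at least $1-d^{-3}$, $G(\theta_0)=\tanh(1)\,\theta_0+o(1)$.*

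*Proof.* Consider a weighted sum of independent variables in $[-1,1]$, whose weights have Euclidean norm at most $K\ell^{-7/8}$. By Hoeffding's inequality, it deviates from its mean by more than $\ell^{-1/8}$ with probability at most $2e^{-\ell^{3/2}/(2K^2)}$. We apply this to $O(d)$ sums.

First, for each pattern $x\in\{\pm1\}^m$, both $\sum_kp_k\mathbf 1[v_k=x]$ and $\sum_j\pi_j\mathbf 1[u_j=x]$ equal $2^{-m}+o(1)$. For uniform $x$ and any $u\in\{\pm1\}^m$,

$$
\mathbb Ee^{\langle u,x\rangle}=\cosh(1)^m,\qquad \mathbb E\big[xe^{\langle u,x\rangle}\big]=\cosh(1)^m\tanh(1)\,u .
$$

Hence $N_j=\cosh(1)^m+o(1)$, and the terms in $r$ in (1) equal $\tanh(1)\theta_0+o(1)$.

Second, each coordinate of $\sum_kp_kD_{jk}\mathbf 1[D_{jk}\le\ell^{1/8}]v_k$ has mean zero, so it is $o(1)$. The terms with $D_{jk}>\ell^{1/8}$ contribute $o(1)$ by (2). The same argument applies to output rows. ∎

**Lemma A.4 (Radial gradients).** *At every $\theta$,*

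$$
-\langle G_j,u_j\rangle\le K\quad\text{for all }j,\qquad -\sum_kp_k\langle G_k,v_k\rangle\le K .
$$

*If $\max_j\|u_j\|^2\le R'$ and $\sum_kp_k\|v_k\|^2\le R'$, then $-\langle G_k,v_k\rangle\le\sqrt{R'}\|v_k\|+e^{R'}$ for all $k$.*

*Proof.* The KL divergence of context $j$ is a nonnegative convex function of $u_j$. Its gradient is $G_j$, and its value at $u_j=0$ is at most $K$. This gives the first inequality. The second follows because $\sum_kp_k\langle G_k,v_k\rangle=\sum_j\pi_j\langle G_j,u_j\rangle$ by (1).

For the third, Jensen's inequality gives $N_j\ge\exp\langle u_j,\sum_lp_lv_l\rangle\ge e^{-R'}$. Since $-xe^x\le1$, we get $-r_{jk}\langle u_j,v_k\rangle\le e^{R'}$. Finally, $\sum_j\pi_jD_{jk}\langle u_j,v_k\rangle\le\sqrt{R'}\|v_k\|$. ∎

## Appendix B. Proof of the Lower Bound

The parity source has marginals $p$ and satisfies $D_{jk}\le3/2$, so it is $2$-regular. The numbers $s_j$ take three values. Let $u_j^\star\in\mathbb R^3$ be the indicator of the value of $s_j$, and let $v_k^\star$ list $\log(1+ss_k/2)$ for these three values $s$. These vectors represent $P$ exactly and have squared norms at most $2$. Thus $f_2^\star=0$.

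*Proof of Theorem 4.1.* Write $M=M_T\ge1$, $\Gamma=\Gamma_T\ge1$ and $N=\lfloor d^{1-260\epsilon}\rfloor$.

**Many rows must move.** The indices $j>N$ of each parity have total mass $130\epsilon+o(1)$. By Hoeffding's inequality, with probability $1-o(1)$, those of a given parity and a given initial pattern $u_{0,j}=x$ have mass $130\epsilon\,2^{-m}+o(1)$, for all parities and patterns.

Let $c=\prod_{t\le T}(1-\eta_t\lambda)$, and call row $j$ *moved* if $\|u_{T,j}-cu_{0,j}\|>1/(8M)$. Let $\psi(u)$ be the mean of $s_Y$ predicted from input embedding $u$ and output matrix $V_T$. Its gradient is a covariance between $s_k$ and $v_k$, so $\psi$ is $M$-Lipschitz. For $j\ge2$, the true mean satisfies

$$
s_j\,\mathbb E[s_Y\mid X=j]=\tfrac12\sum_kp_ks_k^2\ge\tfrac14 .
$$

For each pattern $x$, choose a parity for which $s_j\psi(cx)\le0$. An unmoved row $j>N$ with this pattern and parity has $s_j\psi(u_{T,j})\le1/8$. Its prediction is then at $\ell_1$ distance at least $1/8$ from the truth. By Pinsker's inequality, its KL divergence is at least $1/128$.

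Any $N$ indices beyond $N$ have mass at most $1/H_d=o(1)$. So if at most $N$ rows moved, then $f(\theta_T)\ge130\epsilon/128-o(1)>\epsilon$. Hence more than $N$ rows moved.

We may assume $MT\le d^{1-300\epsilon}$, since otherwise both claims hold. With probability $1-o(1)$, $\|\xi_t\|_\infty\le\ell$ for all $t\le d$. The perturbations then move each row by at most $T\ell/d\le1/(16M)$. Therefore

$$
\sum_{t\le T}\eta_t\|Q_{t,j}\|\ge\frac1{16M}\qquad\text{for more than $N$ input rows }j. \tag{4}
$$

**Small batches.** For all three methods, $Q_{t,j}=0$ until $j$ has been sampled as a context. If $B\le\ell^8$, then (4) gives $T\ge N/\ell^8$, which suffices.

**Large batches.** Suppose $B>\ell^8$, so that $Bp_1\ge\ell^6$. Apply Lemma A.3, and the proof of Lemma A.2 to the single row $j=1$. With probability $1-o(1)$, this row of $g_1$ has norm at least $p_1/2$.

The single-sample formulas give $\sum_i\|g_{t,i}\|\le4\|\theta_{t-1}\|_\infty$. In particular, $\|g_1\|_F\le4\sqrt m$. Muon maps a row of a matrix to a row whose norm is at least the original norm divided by the operator norm of that matrix. So $\|Q_{1,1}\|=\Omega(1/\ell)$ for all three methods. The first update gives $\eta_1\|Q_{1,1}\|\le3M$, and hence $\eta_t=O(\Gamma M\ell)$ for all $t\le T$.

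For SGD with momentum, $\sum_j\|Q_{t,j}\|\le4M$. Summing (4) over rows gives $N=O(T\Gamma M^3\ell)$. For the other two methods, $\sum_j\|Q_{t,j}\|^2\le m$. Minkowski's inequality and (4) give $\sqrt N=O(T\Gamma M^2\ell)$. Both claims follow for large $d$. ∎

## Appendix C. Proof of Iterate Control

Define

$$
c_0=\frac{\sqrt\alpha}5,\quad c_1=\frac{2K+1}{2\lambda},\quad R_0=\frac{1+c_1}{c_0},\quad R_1=\frac{3m+c_1}{c_0},\quad
\Psi(x)=\frac{x}{\lambda^2c_0}+\frac{2e^x+1}{\lambda},
$$

$$
M_0=1+\sqrt{\frac{1+\Psi(R_0)}{c_0}},\qquad M=1+\sqrt{\frac{3m+\Psi(R_1)}{c_0}},
$$

$$
m_0=\max\Big\{(\bar G(M_0)+1)^2,\ \frac{32RM_0^2e^{2M_0^2}}{\epsilon}\Big\}.
$$

Neither $M_0$ nor $m_0$ depends on $m$. Note that $\Psi(R_0),\Psi(R_1)\ge c_1$.

Call step $t$ *typical* if $\|\xi_t\|_\infty\le\ell$ and, whenever $\theta_{t-1}\in\mathcal B_M$, also $\|\bar g_t-G(\theta_{t-1})\|_\infty\le\ell^{-2}$. By Lemma A.2 and Gaussian tail bounds, a step is typical with probability at least $1-2d^{-3}$, whatever the past. A run is *typical up to $t$* if the conclusion of Lemma A.3 holds and steps $1,\dots,t$ are typical.

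*Proof of Lemma 4.4.* We can write

$$
w_{t,i}=(1-\beta_1^t)\Big[\Big(\sum_{s\le t}c_{t,s}\,\bar g_{s,i}^2\Big)^{1/2}+\frac{\epsilon_A}{\mu_i}\Big],\qquad
c_{t,s}=\frac{\beta_2^{t-s}}{\sum_{s'\le t}\beta_2^{t-s'}}\in\Big[\frac1{4t},\frac4t\Big]. \tag{5}
$$

The bounds on $c_{t,s}$ use $\beta_2^T\ge1/4$.

**Warm-up.** We show by induction that, for $t\le T_0$, all entries of $\bar g_t$ have magnitude in $[1/2,1]$. If this holds for all earlier steps, then the entries of the earlier $Q_s$ have magnitude at most $2$. Hence

$$
\theta_{t-1}-\theta_0=O(1/\ell+T\ell/d)=o(1).
$$

By Lemmas A.1 and A.3, $\bar g_t=\tanh(1)\theta_0+o(1)$, which continues the induction. It follows that $\theta_{T_0}=\theta_0+o(1)$ and $w_{T_0}\le2$.

For every $t\in[T_0,T]$, the warm-up terms contribute at least $\alpha/16$ to the sum in (5). Thus $w_t\ge c_0$.

**One step.** Suppose $t\ge T_0$ and all iterates $\theta$ and $z$ up to time $t$ lie in $\mathcal B_M$. This holds at $t=T_0$. Then $\bar g$, $\bar a$ and $w$ are $O(1)$ up to time $t+1$, and $\theta-z=O(\eta)$ up to time $t+1$.

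From $t$ to $t+1$, the sum in (5) changes by $O(c_{t+1,t+1})=O(1/T)$. It is bounded below, and $\beta_1^t=o(1/T)$. So $w_{t+1}-w_t=O(1/T)$.

The identity $(1+\kappa)\bar a_{t+1}=\kappa\bar a_t+\bar g_{t+1}$ gives the exact recursion

$$
z_{t+1}=z_t-\eta\Big(\frac{\bar g_{t+1}}{w_{t+1}}+\lambda\theta_t\Big)+\eta\kappa\,\bar a_t\Big(\frac1{w_t}-\frac1{w_{t+1}}\Big)+\sigma\xi_{t+1}. \tag{6}
$$

Since $\bar g_{t+1}=G(z_t)+O(\ell^{-2})$, we obtain $z_{t+1}=z_t-\eta h_t+O(\eta\ell^{-2})$.

**Row bounds.** Let $E_{t,i}=\langle z_{t,i},w_{t,i}z_{t,i}\rangle\ge c_0\|z_{t,i}\|^2$. Then $E_{T_0,i}\le3m$. Expanding the square produces errors of size $O(\eta\ell^{-2}+\eta^2+1/T)=o(\eta)$. So, for large $d$,

$$
E_{t+1,i}\le(1-2\eta\lambda)E_{t,i}-2\eta\langle G_i(z_t),z_{t,i}\rangle+\eta. \tag{7}
$$

By Lemma A.4, each $E_{t,j}$, and also the average $\sum_kp_kE_{t,k}$, satisfies

$$
E_{t+1}-c_1\le(1-2\eta\lambda)(E_t-c_1). \tag{8}
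$$

These quantities stay below $3m+c_1$, so the last part of Lemma A.4 applies with $R'=R_1$. Whenever it applies with a value $R'$, we can use

$$
2\sqrt{R'}\|z_{t,k}\|\le\lambda E_{t,k}+\frac{R'}{\lambda c_0}
$$

in (7) to obtain

$$
E_{t+1,k}-\Psi(R')\le(1-\eta\lambda)\big(E_{t,k}-\Psi(R')\big). \tag{9}
$$

Hence every $E_{t+1,i}$ is at most $3m+\Psi(R_1)$. So $\|z_{t+1}\|_\infty\le M-1$ and $\theta_{t+1}\in\mathcal B_M$. This closes the induction and proves (a).

**Late times.** We have $(1-\eta\lambda)^{\lceil\ell^3\rceil}\le e^{-\lambda\ell}=o(1)$. From time $T_0+\lceil\ell^3\rceil$ on, the quantities in (8) are therefore at most $1+c_1$, and (9) applies with $R'=R_0$. From time $T_1$ on, every $E_{t,i}$ is at most $1+\Psi(R_0)$. Thus $z_t,\theta_t\in\mathcal B_{M_0}$.

Now $\|\bar g_{s,i}\|^2\le m$ during warm-up, and $\|\bar g_{s,i}\|^2\le(\bar G(M_0)+1)^2\le m$ for $s>T_1$. The steps in between have bounded gradients and total weight $O(\ell^3/T)=o(1)$ in (5). By Cauchy–Schwarz,

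$$
\|w_{t,i}\|_1\le\sqrt{m(m+o(1))}+m\le3m .
$$

This proves (b).

**Descent.** By (a), the norms $\|\cdot\|_t$ and $\|\cdot\|_\mu$ are equivalent up to constants. By Lemma A.1, $f+\frac\lambda2\|\cdot\|_t^2$ is $O(1)$-smooth on $\mathcal B_M$ in these norms. Replacing $w_t$ by $w_{t+1}$ changes its value by $O(1/T)$. Therefore

$$
F_{t+1}\le F_t-\eta\|h_t\|_t^2+O(\eta\ell^{-2})\|h_t\|_t+O(\eta^2)\big(\|h_t\|_t^2+\ell^{-4}\big)+O(1/T).
$$

Young's inequality and $\eta\ell^{-4}=O(1/T)$ give (c). ∎

## Appendix D. Proofs of Negative Curvature and Escape

### D.1 Proof of Lemma 4.5

Write $z_s=(U,V)$ and $Z=UV^\top$. Choose a feasible $Z^\star=U^\star V^{\star\top}$ with $\mathcal L(Z^\star)<F_s-\epsilon/2$. We have

$$
\langle h_s,z_s\rangle_s=2\langle\nabla\mathcal L(Z),Z\rangle+\lambda\|z_s\|_s^2 .
$$

Since $\mathcal L$ is convex, it follows that

$$
F_s\le\mathcal L(Z^\star)+\tfrac12\langle h_s,z_s\rangle_s-\langle\nabla\mathcal L(Z),Z^\star\rangle .
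$$

Hence $\langle\nabla\mathcal L(Z),Z^\star\rangle\le-\epsilon/4$.

Let $x$ be a standard Gaussian vector of the comparator's dimension. Independently, let $\mathbf e$ be a uniformly random standard basis vector of $\mathbb R^m$. Define the direction $\delta_j=\langle u_j^\star,x\rangle\mathbf e$ and $\delta_k=\langle v_k^\star,x\rangle\mathbf e$. With $\zeta$ as in Lemma A.1,

$$
\langle\delta,\mathcal H_s\delta\rangle_s=2\sum_{j,k}\nabla\mathcal L(Z)_{jk}\langle\delta_j,\delta_k\rangle+\sum_j\pi_j\operatorname{Var}_{k\sim q_Z(\cdot\mid j)}(\zeta_{jk})+\lambda\|\delta\|_s^2 .
$$

The first term has expectation $2\langle\nabla\mathcal L(Z),Z^\star\rangle\le-\epsilon/2$.

For the second, Lemma 4.4(b) gives $q_Z(k\mid j)\le e^{2M_0^2}p_k$ and $\mathbb E\zeta_{jk}^2\le2M_0^2(\|u_j^\star\|^2+\|v_k^\star\|^2)/m$. Its expectation is at most $4RM_0^2e^{2M_0^2}/m\le\epsilon/8$.

For the third, $\|w_{s,i}\|_1\le3m$ gives $\mathbb E\|\delta\|_s^2\le6R$, and $6R\lambda=\epsilon/8$.

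Thus $\mathbb E\langle\delta,\mathcal H_s\delta\rangle_s\le-\epsilon/4$ while $\mathbb E\|\delta\|_s^2\le6R$. The smallest eigenvalue is therefore at most $-\epsilon/(24R)$. ∎

### D.2 Proof of Lemma 4.6

The constants in $O(\cdot)$ below do not depend on $\rho$. In a typical window, $w_t-w_s=O(n/T)=o(1)$.

**Step 1: large gradient.** In a typical trapped window, $\|h_t-h_s\|_\mu\le O(\rho)+o(1)$. Summing the recursion in Lemma 4.4(a) over the window gives

$$
\|h_s\|_\mu\le\frac{\rho}{n\eta}+O(\rho)+o(1).
$$

For small enough $\rho$, this forces $\langle h_s,z_s\rangle_s\le\epsilon/2$. If that inequality fails, the window is therefore trapped with probability $o(1)$. Otherwise, Lemma 4.5 gives an eigenvector $\phi$ of $\mathcal H:=\mathcal H_s$ with $\|\phi\|_s=1$ and eigenvalue $-\gamma'\le-\gamma$.

**Step 2: the unstable spectrum.** Define the row norm $|x|=\max_i\langle x_i,w_{s,i}x_i\rangle^{1/2}$. It is equivalent to $\|\cdot\|_\infty$ because $c_0\le w_s\le3m$. Let $\tilde A,\tilde C,\tilde S$ be the operators of Lemma A.1 followed by division by $w_s$.

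Choose $\omega$ so small that $\tilde S$ has norm at most $\gamma/4$ in both $|\cdot|$ and $\|\cdot\|_s$. There is then a constant $L$ such that, at all points of $\mathcal B_M$,

$$
|\tilde Cx|\le L\|x\|_s,\qquad\|\tilde C\|_{\rm HS}\le L,\qquad
\big\|\big((G'(\theta)-G'(\theta'))x\big)/w_s\big\|_s\le\tfrac L2\|\theta-\theta'\|_\mu\,|x|. \tag{10}
$$

The Hilbert–Schmidt norm is taken in $\langle\cdot,\cdot\rangle_s$. It is bounded because $\sum_{i,i'}\mu_i\mu_{i'}\|C_{ii'}\|_F^2=O(1)$. Each block $\tilde A_i$ is self-adjoint and positive semidefinite in the inner product weighted by $w_{s,i}$.

The eigenvector equation reads $(\tilde A+\lambda+\gamma')\phi=-(\tilde C+\tilde S)\phi$. It gives $\gamma|\phi|\le L+\gamma|\phi|/4$. In particular,

$$
|\phi|\le\Lambda:=12L/\gamma .
$$

Any unit eigenvector $x$ of $\mathcal H$ with eigenvalue at most $-\gamma/2$ satisfies $\langle x,\tilde Cx\rangle_s\le-\gamma/4$. So there are at most $n_0=\lceil16L^2/\gamma^2\rceil$ such eigenvalues, counted with multiplicity. Divide $[-\gamma,-\gamma/2]$ into $n_0+1$ equal intervals. The interior of one of them contains no eigenvalue. Write it as $(-\nu-\chi,-\nu+\chi)$, where $\chi=\gamma/(4(n_0+1))$.

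Let $\Pi$ be the spectral projection onto the eigenvalues at most $-\nu-\chi$. Then $\Pi\phi=\phi$. We require $\rho\le\chi/(L\Lambda)$.

**Step 3: coupling.** Construct a second run, marked by primes, with the same history up to $s$ and the same later mini-batches and perturbations, except that

$$
\xi_{s+1}'=\xi_{s+1}-2\langle\xi_{s+1},\phi\rangle_F\,\phi/\|\phi\|_F^2 .
$$

The two runs have the same conditional law. Let $\delta_t=z_t-z_t'$. The moment estimates of the two runs agree at time $s+1$, so $\delta_{s+1}$ is a multiple of $\phi$. Its norm $\|\delta_{s+1}\|_s$ is $2\sigma/\|\phi\|_F$ times the absolute value of a standard Gaussian. Step 2 gives $\|\phi\|_F=O(\sqrt d)$.

Hence, with probability $1-o(1)$, all of the following hold:

- $\|\delta_{s+1}\|_s\ge\sigma/d$;
- both runs are typical up to $s+n$;
- at every step of the window, the second bound of Lemma A.2 holds for the pair $(\theta_t,\theta_t')$.

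The last item uses the independence of each new batch from both current iterates. We work on this event and suppose, for a contradiction, that both runs are trapped.

**Step 4: the difference equation.** For $s<t<s+n$, let

$$
\Delta_t=\max_{s<\tau\le t}|\delta_\tau|,\qquad \Delta_t^\theta=\max_{s<\tau\le t}|\theta_\tau-\theta_\tau'| .
$$

By Lemmas A.1 and A.2,

$$
\bar g_{t+1}-\bar g_{t+1}'=G(\theta_t)-G(\theta_t')+o(\Delta_t^\theta)=O(\Delta_t^\theta).
$$

So $\bar a_\tau-\bar a_\tau'=O(\Delta_t^\theta)$ for all $\tau\le t+1$. At most $n$ terms of (5) differ between the runs, each with weight $O(1/T)$. Hence $w_\tau-w_\tau'=O(n\Delta_t^\theta/T)=o(\Delta_t^\theta)$ for all $\tau\le t+1$.

The definition of $z$ now gives $\theta_\tau-\theta_\tau'=\delta_\tau+O(\eta\Delta_t^\theta)$ for $\tau\le t$. In particular, $\Delta_t^\theta\le2\Delta_t$.

Subtract the two copies of (6). The perturbations cancel. By the bounds just proved, the terms containing $\kappa$ differ by $\eta\,o(\Delta_t)$. Replacing $w_{t+1}$ and $w_{t+1}'$ by $w_s$ in the difference of the gradient terms also costs $\eta\,o(\Delta_t)$. Thus

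$$
\delta_{t+1}=\delta_t-\eta\big((J_t\delta_t)/w_s+\lambda\delta_t\big)+\eta\,o(\Delta_t), \tag{11}
$$

where $J_t$ is the average of $G'$ over the segment from $\theta_t'$ to $\theta_t$.

Both runs are trapped, so this segment lies within $\rho+o(1)$ of $z_s$ in $\|\cdot\|_\mu$. By (10) and (11), for large $d$,

$$
\|\delta_{t+1}-(I-\eta\mathcal H)\delta_t\|_s\le\eta L\rho\,\Delta_t. \tag{12}
$$

The operator $J_t$ inherits the decomposition of Lemma A.1 by averaging. For large $d$, each block $I-\eta(\tilde A_i+\lambda)$ has spectrum in $[0,1]$, so it does not increase the weighted norm of its row. Hence (11) also gives

$$
|\delta_{t+1}|\le(1+\eta\gamma/3)\Delta_t+\eta L\|\delta_t\|_s. \tag{13}
$$

Here $\gamma/3$ absorbs the norm of $\tilde S$ and the $o(1)$ error.

**Step 5: an invariant cone.** Let $x_t=\|\Pi\delta_t\|_s$ and $y_t=\|(I-\Pi)\delta_t\|_s$. We claim that

$$
y_t\le x_t\qquad\text{and}\qquad\Delta_t\le\Lambda x_t
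$$

for $s<t\le s+n$. This holds at $t=s+1$ by Step 2.

Suppose it holds at $t$. The right side of (12) is then at most $\eta\chi x_t$. Since $\eta\|\mathcal H\|\le1$ for large $d$, the spectral gap gives

$$
x_{t+1}\ge(1+\eta(\nu+\chi))x_t-\eta\chi x_t=(1+\eta\nu)x_t,
$$

$$
y_{t+1}\le(1+\eta(\nu-\chi))y_t+\eta\chi x_t\le(1+\eta\nu)x_t\le x_{t+1}.
$$

By (13), together with $\|\delta_t\|_s\le2x_t$ and $\nu\ge\gamma/2$,

$$
\Delta_{t+1}\le(1+\eta\gamma/3)\Lambda x_t+2\eta Lx_t=(1+\eta\gamma/2)\Lambda x_t\le\Lambda x_{t+1}.
$$

This proves the claim. By the choice of $n$,

$$
x_{s+n}\ge(1+\eta\gamma/2)^{n-1}\,\sigma/d\ge d^{K+2}\,d^{-K-1}=d .
$$

This is impossible, because both runs stay in $\mathcal B_M$.

So both runs are trapped with probability $o(1)$. They have the same law, so each is trapped with probability at most $1/2+o(1)\le2/3$. ∎

## Appendix E. Proofs of the AdamW Guarantees

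*Proof of Theorem 4.2.* The whole run is typical with probability at least $1-(2T+1)d^{-3}$. On a typical run, $0\le F_t=O(1)$. Summing Lemma 4.4(c) gives

$$
\sum_{t=T_0}^{T-1}\eta\|h_t\|_t^2=O(1). \tag{14}
$$

Suppose a window $[s,s+n]$ of a typical run is not trapped. Lemma 4.4(a) and Cauchy–Schwarz give

$$
\rho<\Big(\frac{n\eta}{c_0}\sum_{t=s}^{s+n-1}\eta\|h_t\|_t^2\Big)^{1/2}+O(n\eta\ell^{-2}).
$$

Since $n\eta=\Theta(\ell)$, this window contributes $\Omega(1/\ell)$ to (14). So any family of non-overlapping windows contains only $O(\ell)$ that are not trapped.

Let $W=\lceil\ell^{3/2}\rceil$, and split the last $Wn=o(T)$ steps into $W$ windows. All of them start after $T_1$. Call a window *active* if, at its start $s$, the run is typical and $F_s>f_R^\star+\epsilon/2$.

By Lemma 4.6, given the past, each window is inactive or not trapped with probability at least $1/3$. By the Azuma–Hoeffding inequality, at least $W/6$ windows are inactive or not trapped, except with probability $e^{-W/72}$. Since $W/\ell\to\infty$, with probability at least $1-1/d$ the run is typical and some window is inactive.

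At the start $s$ of that window, $F_s\le f_R^\star+\epsilon/2$. By Lemma 4.4(a) and (c),

$$
f(\theta_T)\le F_T+O(\eta)\le F_s+O(Wn/T)+O(\eta)\le f_R^\star+\epsilon
$$

for large $d$. The bound on the weights is part of Lemma 4.4(a). ∎

*Proof of Corollary 4.3.* Normalize so that $\sum_ke^{c_k}=1$. Since $|\langle u_j^\star,v_k^\star\rangle|\le R$, both $P(k\mid j)$ and $p_k$ lie in $[e^{c_k-2R},e^{c_k+2R}]$. Thus $D_{jk}\le e^{4R}$, and $P$ is $4R$-regular.

Append the coordinate $\sqrt{2R}$ to each $u_j^\star$, and the coordinate $(c_k-\log p_k)/\sqrt{2R}$ to each $v_k^\star$. The new vectors have squared norms at most $3R$ and represent $P$ exactly with output bias $\log p$. Hence $f_{3R}^\star=0$. ∎
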